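# ON THE METHODS BETWEEN NEWTON'S AND THE MODIFIED NEWTON'S METHOD UNDER VERTGEIM'S CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let an operator between Banach spaces have a derivative that is Hölder continuous, with exponent $\lambda\in(0,1)$ and affine invariant constant $\ell$, on the ball of radius $\ell^{-1/\lambda}$ about the starting point. We determine, up to constants depending on $\lambda$, how far two standard families can move from the modified Newton's method towards Newton's method while still converging on all of Vertgeim's existence region. In the first family, Newton's equation is solved by a prescribed nondecreasing number of inner iterations. The exponent $\lambda=1/2$ is critical. Below it only the modified method keeps the whole region. Above it superlinear convergence in the interior is possible, with optimal error of the form $\exp(-\sigma n^{\lambda/(1-\lambda)})$. In the second family, exact Newton steps are taken at prescribed indices $n_j$, and $n_{j+1}$ must be at least of order $n_j^{(1+\lambda)/(2\lambda)}$.

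*Mathematics Subject Classification:* 65J15, 47J25, 49M15.

*Keywords:* Newton's method, modified Newton's method, Newton–Richardson method, Hölder continuity, convergence region.

## 1. Introduction

Let $X,Y$ be Banach spaces, let $D\subseteq X$ be open, and let $F\colon D\to Y$ have a $\lambda$-Hölder continuous Fréchet derivative. The two classical processes for solving

$$F(x)=0 \tag{1.1}$$

are Newton's method and the modified Newton's method:

$$x_{n+1}=x_n-F'(x_n)^{-1}F(x_n), \tag{1.2}$$

$$y_{n+1}=y_n-F'(x_0)^{-1}F(y_n),\qquad y_0=x_0. \tag{1.3}$$

Vertgeim [14], [15] proved that (1.3) converges under condition (2.3) below, which is the sharp condition for the existence of a solution. For $\lambda=1$ the same condition suffices for (1.2), by Kantorovich's theorem [8]. For $\lambda<1$ the criteria for (1.2) are more restrictive [4], [6], [9]. The area between the two regions was called "terra incognita" in [4], and Argyros [1], [3] explored it with center-Hölder conditions. Galperin [7] reports that the gap cannot be closed and computes its size. We do not use that result.

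Here we ask where, on the way from (1.3) to (1.2), Vertgeim's region is lost. There are two standard ways to pass from one method to the other.

The first is to solve Newton's equation by $K_n\ge1$ Richardson iterations preconditioned with $F'(x_0)$ (see [11], [13]):

$$x_{n+1}=x_n-\sum_{i=0}^{K_n-1}\bigl[I-F'(x_0)^{-1}F'(x_n)\bigr]^iF'(x_0)^{-1}F(x_n). \tag{1.4}$$

The choice $K_n=1$ gives (1.3), and $K_n=\infty$ corresponds to (1.2). The value of $K_0$ is immaterial, so we set $K_0=1$ and $S_n=K_0+\dots+K_{n-1}$.

The second is to choose indices $1\le n_1<n_2<\cdots$ and put

$$x_{n+1}=\begin{cases}x_n-F'(x_n)^{-1}F(x_n),& n\in\{n_1,n_2,\dots\},\\ x_n-F'(x_0)^{-1}F(x_n),&\text{otherwise.}\end{cases} \tag{1.5}$$

Related combinations are studied in [2], [5], [12]. Both $\{K_n\}$ and $\{n_j\}$ are fixed in advance, independently of $F$.

For $0<\lambda<1$, under the hypotheses of Section 2, we show that the conditions for keeping all of Vertgeim's region are

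$$K_n-1\le \mathrm{const}\cdot S_n^{\,2-1/\lambda}\qquad\text{and}\qquad n_{j+1}\ge \mathrm{const}\cdot n_j^{(1+\lambda)/(2\lambda)},$$

respectively. Each is sufficient with one constant and necessary with another. The necessity of the first is proved for nondecreasing $K_n$.

In particular, for $\lambda<1/2$ two inner iterations per step already create a terra incognita. For $\lambda>1/2$ there is a method that inverts only $F'(x_0)$, needs neither $\ell$ nor $\eta$, converges on the whole region, and is superlinear in its interior.

The convergence proofs compare the iterates with the sequence (1.3). The counterexamples use chains of coordinates along which information moves one place per iteration, a device familiar from complexity lower bounds [10].

## 2. Semilocal convergence analysis for method (1.4)

Throughout, $0<\lambda<1$, $\ell>0$ and $F'(x_0)^{-1}\in L(Y,X)$. We assume that the closed ball $\overline U(x_0,\ell^{-1/\lambda})$ lies in $D$, that

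$$\|F'(x_0)^{-1}(F'(x)-F'(y))\|\le\ell\|x-y\|^\lambda \tag{2.1}$$

on this ball, and that

$$\|F'(x_0)^{-1}F(x_0)\|\le\eta, \tag{2.2}$$

$$h=\ell\eta^\lambda\le h_{exi}=\Bigl(\frac{\lambda}{1+\lambda}\Bigr)^\lambda. \tag{2.3}$$

**Theorem 1** ([14], [15]). *Under (2.1)–(2.3), the sequence (1.3) converges to a solution $x^*$ of (1.1). Moreover $\|x^*-x_0\|\le r^*$, where $r^*$ is the smallest nonnegative zero of $\frac{\ell}{1+\lambda}r^{1+\lambda}-r+\eta$.*

We say that a method *has a terra incognita* if it fails to converge to $x^*$ for some $F$ satisfying these hypotheses with $h<h_{exi}$.

All four methods are invariant under replacing $F(x)$ by $\ell^{1/\lambda}F'(x_0)^{-1}F(x_0+\ell^{-1/\lambda}x)$. From now on we therefore take $x_0=0$, $\ell=1$ and $F=I-G$, where

$$G'(0)=0,\qquad\|G'(x)-G'(y)\|\le\|x-y\|^\lambda,\qquad\|G(0)\|\le\eta\le\eta^*=\frac{\lambda}{1+\lambda}. \tag{2.4}$$

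Define

$$\Gamma(t)=\eta+\int_0^t\min(s_+,2)^\lambda\,ds,\qquad \psi(t)=\Gamma(t)-t,\qquad a(t)=1-t^\lambda .$$

Let $\eta=\eta^*$, as we may assume in convergence proofs. For $0\le t<1$ we have $\psi(t)=\int_t^1a(s)\,ds$, and $a$ is convex. Hence

$$\lambda(1-t)\le a(t)\le1-t,\qquad \tfrac\lambda2(1-t)^2\le\psi(t)\le\tfrac12(1-t)a(t), \tag{2.5}$$

$$\frac\lambda2\le\frac1{1-\Gamma(t)}-\frac1{1-t}\le1. \tag{2.6}$$

Integrating $\|G'(x)\|\le\|x\|^\lambda$ along a segment gives

$$\|y\|\le s,\quad\|x-y\|\le t-s,\quad t\le1\ \Longrightarrow\ \|G(x)-G(y)\|\le\Gamma(t)-\Gamma(s). \tag{2.7}$$

Put $\tau_0=0$, $\tau_{k+1}=\Gamma(\tau_k)$ and $e_k=1-\tau_k$. Since $y_{k+1}=G(y_k)$, we obtain

$$\|y_k\|\le\tau_k,\quad\|y_{k+1}-y_k\|\le\psi(\tau_k),\quad\|x^*-y_k\|\le e_k,\quad\frac1{k+1}\le e_k\le\frac2{\lambda k+2}. \tag{2.8}$$

We number the inner iterates of (1.4) consecutively:

$$z_{S_n}=x_n,\qquad z_{k+1}=G(x_n)+G'(x_n)(z_k-x_n)\quad(S_n\le k<S_{n+1}). \tag{2.9}$$

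Finally, set $\alpha=2-1/\lambda$, so that $\alpha<1$.

**Theorem 2.** *There is $c=c(\lambda)>0$ such that, if*

$$K_n-1\le c\,S_n^\alpha\qquad(n\ge1), \tag{2.10}$$

*then under (2.4) method (1.4) is well defined, remains in $U(0,1)$, and satisfies $\|x_n-x^*\|\le4/(\lambda S_n)$ for $n\ge1$.*

*Proof.* If $\lambda\le1/2$, take $c=1/2$. Then $K_n\equiv1$, and (2.8) applies.

Let $\lambda>1/2$, and put $\theta=(\alpha/148)^2$, $c=\theta/8$ and $\xi_k=\theta e_k^{1/\lambda}$. We prove by induction that

$$\|z_k-y_k\|\le\xi_k. \tag{2.11}$$

Since $\xi_k<e_k$, this and (2.8) give the theorem. For $k=0,1$ we have $z_k=y_k$.

Suppose (2.11) holds up to $k$, where $S=S_n\le k<S_{n+1}$ and $n\ge1$. We have $k-S\le cS^\alpha$ and $S\le4/e_S$, so (2.6) gives $e_S\le2e_k$. Thus $\xi_S\le4\xi_k$, and

$$\|y_k-y_S\|\le\tfrac12cS^\alpha e_S^2\le2c\,e_S^{1/\lambda}\le\xi_k .$$

It follows that $\|z_k-x_n\|\le6\xi_k$, and so $\|z_{k+1}-G(z_k)\|\le36\,\xi_k^{1+\lambda}$.

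Write $a=a(\tau_k)$. Then

$$\|G(z_k)-G(y_k)\|\le(\tau_k+\xi_k)^\lambda\xi_k\le(1-a+\xi_k^\lambda)\xi_k,$$

and $\xi_k^\lambda=\theta^\lambda e_k\le2\sqrt\theta\,a$. Therefore

$$\|z_{k+1}-y_{k+1}\|\le(1-a+74\sqrt\theta\,a)\xi_k=\Bigl(1-\frac a{2\lambda}\Bigr)\xi_k\le\Bigl(1-\frac a2\Bigr)^{1/\lambda}\xi_k\le\xi_{k+1}.$$

The last two steps use Bernoulli's inequality and (2.5). □

For the converse we need operators whose Hölder constant does not exceed $1$, since any loss would take us out of Vertgeim's region. Put $c_0=1-2^{\lambda-1}>0$.

**Lemma 3.** *Let $X=\ell^\infty(J)$. For $i\in J$ let $f_i\colon X\to\mathbf R$ be differentiable, with*

$$f_i(0)=0,\qquad\|f_i'(x)\|\le1,\qquad\|f_i'(x)-f_i'(y)\|\le c_0\|x-y\|^\lambda.$$

*Then, for $0<\eta\le\eta^*$, the operator $G=(\Gamma\circ f_i)_{i\in J}$ satisfies (2.4) on all of $X$.*

*Proof.* The conditions at $0$ are clear. Fix $i$ and put $s=\|x-y\|$. By symmetry assume $\Gamma'(f_i(x))=t^\lambda\le\Gamma'(f_i(y))$, where $0\le t\le2$. Then

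$$\|G_i'(y)-G_i'(x)\|\le\min(t+s,2)^\lambda-t^\lambda+c_0t^\lambda s^\lambda. \tag{2.12}$$

For $s\le2$, concavity gives

$$t^\lambda+s^\lambda-(t+s)^\lambda\ge(2-2^\lambda)\min(t,s)^\lambda\ge c_0t^\lambda s^\lambda,$$

so (2.12) is at most $s^\lambda$. For $s\ge2$, the right side of (2.12) is affine in $t^\lambda$ and is at most $s^\lambda$ at $t=0$ and $t=2$. These bounds are uniform in $i$, which also gives Fréchet differentiability of $G$. □

Let $H$ equal $0$ for $s\le0$, $2s^2$ on $[0,\frac12]$, $1-2(1-s)^2$ on $[\frac12,1]$, and $1$ for $s\ge1$. A *relay* of size $r$ and width $g$ is a function

$$q(s)=rH(s/g),\qquad0<g\le1,\qquad0<r\le c_0\,g^{1+\lambda}/32. \tag{2.13}$$

It is *off* for $s\le0$ and *on* for $s\ge g$. In both states $q'=0$.

We have $0\le q'\le1$, and $q'$ has Hölder constant at most $c_0/8$. Let $v,w$ be coordinates, and let $\varphi$ be a coordinate or a nonnegative constant. Then the functions

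$$v-q(v-\varphi)\qquad\text{and}\qquad v+q(w-v-g) \tag{2.14}$$

satisfy the hypotheses of Lemma 3, even with $c_0/2$ in place of $c_0$. We call $\varphi$, respectively $w$, the *reference* of the relay.

Let $t_n$ and $b_k$ be the outer and inner iterates of (1.4) for the scalar operator $G=\Gamma$. Thus

$$b_{S_n}=t_n,\qquad b_{k+1}-b_k=t_n^{\lambda(k-S_n)}\psi(t_n)\quad(S_n\le k<S_{n+1}). \tag{2.15}$$

By convexity, $t_n$ increases to $r^*$ and is at most the $S_n$-th iterate of $\Gamma$ at $0$.

**Proposition 4.** *There are $\varepsilon_0,A_*\in(0,1)$ and $C_0\ge1$, depending only on $\lambda$, with the following property. Let $\{K_n\}$ be nondecreasing and $0<\eta\le\eta^*$. Suppose that for some $N\ge1$, with $\varepsilon=1-t_N$,*

$$K_N\ge2,\qquad\varepsilon<\varepsilon_0,\qquad K_N\varepsilon^\alpha>C_0,\qquad\psi(t_N+\varepsilon/2)>\lambda\varepsilon^2/10. \tag{2.16}$$

*Then there is $G$ satisfying (2.4) on all of $\ell^\infty$ for which method (1.4) has*

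$$\liminf_{n\to\infty}\|x_n-x_{n-1}\|\ge A_*.$$

*Proof.* *Step 1: constants.* Put $T(A)=\lceil1024/(c_0A^\lambda)\rceil$. Choose $A_*$ so that $2A\,T(A)\le1/200$ for $A\le A_*$. Set

$$T_0=\lfloor1/(200\varepsilon)\rfloor,\qquad A_0=\lambda\varepsilon^2\min(K_N,T_0)/20.$$

Then $A_0^\lambda/\varepsilon=(\lambda\min(K_N,T_0)\varepsilon^\alpha/20)^\lambda$. Since $\alpha<1$, this is as large as we wish when $C_0$ is large and $\varepsilon_0$ is small. Fix them so that $T(A_0)\le T_0$ and $A_0\le A_*$. For $A\in[A_0,A_*]$ and $T=T(A)$ we then have

$$T(\varepsilon+2A)\le1/100. \tag{2.17}$$

Moreover, width $A/4$ and any size $r\le2A/T$ satisfy (2.13).

*Step 2: form of the operator.* We start with one coordinate $u$, with $G_u=\Gamma(u)$. Its inner iterates are the $b_k$. Every further coordinate has an earlier coordinate $v$ as its *parent*. Its component of $G$ is either $\Gamma(v)$ or $\Gamma(v-q(v-\varphi))$, where $\varphi$ is an earlier coordinate or a constant. Adding coordinates therefore does not change the iterates of those already present, and Lemma 3 gives (2.4).

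The *depth* of a coordinate at time $k$ is $b_k$ minus its value at $z_k$. A *trigger of height $A$ for step $n$* is a coordinate or nonnegative constant $\varphi$ such that

$$\varphi(x_i)\ge t_i\quad(i<n),\qquad\varphi(x_n)\le t_n-A.$$

We shall show that triggers reproduce themselves with increasing height.

*Step 3: one inner iteration.* Consider an outer step $i\ge N$ and a coordinate whose relay, if it has one, is on or off at $x_i$. Let $r$ be the size of the relay if it is on, and let $r=0$ otherwise. Suppose that the parent has depth $\sigma\ge0$ at time $S_i$ and depth $\delta\ge0$ at time $k\in[S_i,S_{i+1})$. Suppose also that $\sigma+r\le2A$ and $\delta+r\le2A$.

Put $p=t_i-\sigma-r$. Subtracting the two linearizations in (2.9) shows that the depth of our coordinate at time $k+1$ is

$$\delta'=p^\lambda(\delta+r)+\int_p^{t_i}\Gamma''(s)(b_k-s)\,ds.$$

Here $1-p\le\varepsilon+2A$, $t_i\le b_k\le1$, and $0\le\Gamma''\le1$ on $[\frac12,1]$. Hence

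$$\delta'\ge0,\qquad|\delta'-\delta-r|\le2A(\varepsilon+2A). \tag{2.18}$$

If $\sigma=\delta=r=0$, then $\delta'=0$. By (2.17), the errors in (2.18) add up to at most $A/8$ over $4T$ inner iterations.

*Step 4: reproduction.* Let $A\in[A_0,A_*]$, $T=T(A)$ and $N<n'<n$. Assume that there are triggers $\varphi_i$ of height $A$ for all steps $i\in[n',n)$, and that

$$K_{n-1}\ge T\qquad\text{or}\qquad S_n-S_{n'}\ge4T. \tag{2.19}$$

We claim that finitely many coordinates can be added, the last of which is a trigger of height $5A/4$ for step $n$. All new relays have width $A/4$.

Suppose first that $K_{n-1}\ge T$. Attach to $u$ a chain of $T$ coordinates, each with a relay of size $3A/(2T)$ and reference $\varphi_{n-1}$. These relays are off before step $n-1$, so all depths in the chain vanish up to time $S_{n-1}$. At $x_{n-1}$ they are all on. Applying (2.18) along the chain during the last $T$ inner iterations, we find that the last coordinate has depth at least $3A/2-A/8$ at time $S_n$. It is the required trigger.

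Now suppose that $K_{n-1}<T$. Then $K_i<T$ for all $i<n$. By (2.19) there are $n'\le i_0<i_1<n$ such that $S_{i_1}-S_{i_0}$ and $S_n-S_{i_1}$ both lie in $[T,2T)$.

Add coordinates $w_k$ for $S_{i_0}<k\le S_n$. The parent of $w_k$ is $w_{k-1}$, where $w_{S_{i_0}}=u$. *Block $i$* consists of the coordinates $w_{S_i+j}$, with *positions* $1\le j\le K_i$. Relays are placed as follows.

- (I) For $i_0\le i<i_1$, the positions $j\le\lfloor K_i/2\rfloor$ of block $i$ carry relays with reference $\varphi_i$. All relays of type (I) have the same size, and their sizes sum to $A/2$.
- (II) For $i_1\le i<n$, the positions $j>\lfloor K_i/2\rfloor$ of block $i$ carry relays with reference $w_{S_i}$. All relays of type (II) have the same size, and their sizes sum to $A$.

Since $K_i\ge2$, there are at least $T/3$ relays of type (I) and at least $T/2$ of type (II). So every size is at most $2A/T$. Before step $i_0$ all these relays are off, and all depths in the chain vanish up to time $S_{i_0}$.

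For $j\ge0$ and $S_{i_0}\le k\le S_n-j$, let $\delta_j(k)$ be the depth of $w_{k+j}$ at time $k$. Think of $j$ as an item that moves one coordinate along the chain in each inner iteration. During step $i$ it passes the positions of block $i$ greater than $j$, and then enters later blocks. Define its *load* as the total size of the relays passed so far, where a relay of block $i$ is counted only if it is passed during step $i$.

We prove the following by induction on $i=i_0,\dots,n-1$.

- (a) At $x_i$ the relays of block $i$ are on, and those of later blocks are off.
- (b) Up to time $S_{i+1}$, every $\delta_j$ is nonnegative and within $A/8$ of the load of item $j$.
- (c) $\delta_j(S_{i+1})=0$ for $j\ge K_i$.

At time $S_i$ we have the bounds in (b), and $\delta_j(S_i)=0$ for $j\ge K_{i-1}$. This holds trivially for $i=i_0$, and by the induction hypothesis otherwise.

Consider a relay in a block $i'>i$. At $x_i$ its parent is at most $t_i$, while its reference is at least $t_i$. For type (I) this is the definition of a trigger. For type (II), the reference holds item $S_{i'}-S_i\ge K_i\ge K_{i-1}$, which has depth $0$. So the relay is off.

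Next consider a relay at position $j$ of block $i$. Its parent holds item $j-1$. For type (I), all loads are at most $A/2$, so the argument of the relay is at least $A-5A/8\ge A/4$. For type (II), the argument is $\delta_0(S_i)-\delta_{j-1}(S_i)$. The load of item $0$ includes all relays of the earlier blocks. The load of item $j-1$ includes none of type (I), because $j-1\ge\lfloor K_i/2\rfloor$ and $\{K_n\}$ is nondecreasing. So the argument is at least $A/2-2\cdot A/8=A/4$. This proves (a).

Loads never exceed $3A/2$, so Step 3 applies to each inner iteration in turn. There are fewer than $4T$ of these since time $S_{i_0}$, which gives (b). An item $j\ge K_i$ passes only coordinates of later blocks, and for these $\sigma=\delta=r=0$. This gives (c).

By (c), $w_{S_n}$ has depth $0$ at all times $S_i$ with $i<n$. At time $S_n$ it holds item $0$, whose load is $3A/2$. By (b) it is a trigger of height $5A/4$, and the claim is proved.

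*Step 5: the first triggers.* Let $n>N$ and $S_{n-1}-S_N\le5T_0$. By (2.15),

$$t_{n-1}-t_N\le5T_0\varepsilon^2/2\le\varepsilon/2.$$

Hence (2.15) and (2.16) give

$$t_n-t_{n-1}\ge\frac{\lambda\varepsilon^2}{10}\min(K_N,T_0)(1-\varepsilon)^{T_0}\ge A_0.$$

The constant $t_{n-1}$ is therefore a trigger of height $A_0$ for step $n$.

This covers $n=N+1$. It also covers every $n>N+1$ for which (2.19) fails with $n'=N+1$ and $A=A_0$, since then $S_{n-1}-S_N<5T(A_0)$. For the remaining $n$ we use Step 4. By induction, every step $n>N$ has a trigger of height $A_0$.

*Step 6: conclusion.* If all large steps have triggers of height $A\in[A_0,A_*]$, then Step 4 gives all large steps a coordinate that is a trigger of height $5A/4$. After finitely many rounds the height exceeds $A_*$, and countably many coordinates have been added. For large $n$, the trigger for step $n$ shows that

$$\|x_n-x_{n-1}\|\ge A_*-(t_n-t_{n-1}).$$

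Since $t_n-t_{n-1}\to0$, the proposition follows. □

We can now show that (2.10) is necessary up to the constant.

**Theorem 5.** *There is $C=C(\lambda)$ with the following property. If $\{K_n\}$ is nondecreasing and $K_n-1>C\,S_n^\alpha$ for some $n\ge1$, then method (1.4) has a terra incognita. More precisely, there is $G$ satisfying (2.4) on all of $\ell^\infty$, with $\eta<\eta^*$, for which $\liminf\|x_{n+1}-x_n\|\ge A_*$.*

*Proof.* It suffices to find $N$ satisfying (2.16) for $\eta=\eta^*$. Indeed, $t_N$ is continuous in $\eta$, so (2.16) then persists for slightly smaller $\eta$. At $\eta=\eta^*$ the last condition in (2.16) follows from (2.5).

Suppose there is no such $N$, and put $\varepsilon_n=1-t_n$ for $n\ge1$. Then $\varepsilon_n\to0$. If $\alpha<0$, it follows that $K_n=1$ for large $n$, and hence for all $n$. This contradicts the hypothesis.

Let $\alpha\ge0$, and let $N_0$ be the first index with $\varepsilon_{N_0}<\varepsilon_0$. By (2.5) and (2.15), one step at most halves $1-t_n$, so $\varepsilon_{N_0}\ge\varepsilon_0/2$. Also $1/\varepsilon_n\le1/e_{S_n}\le2S_n$. Thus

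$$K_n\le C_0(2S_n)^\alpha\quad(n\ge N_0),\qquad K_n\le K_{N_0}\le C_0(2/\varepsilon_0)^\alpha\quad(n<N_0).$$

This contradicts the hypothesis when $C=2C_0/\varepsilon_0$. □

**Corollary 6.** *Consider the methods (1.4) with nondecreasing $\{K_n\}$.*

*(a) If $\lambda<1/2$, all of them except the modified Newton's method have a terra incognita.*

*(b) If $\lambda>1/2$, the choice $K_n=1+\lfloor cS_n^\alpha\rfloor$ converges to $x^*$ whenever (2.1)–(2.3) hold. For $h<h_{exi}$ the convergence is Q-superlinear, and for some $\sigma>0$ and all large $n$,*

$$\|x_n-x^*\|\le\exp\bigl(-\sigma n^{\lambda/(1-\lambda)}\bigr).$$

*(c) Let $\lambda\ge1/2$, and suppose the method has no terra incognita. On the scalar equation $\psi(t)=0$ with $0<\eta<\eta^*$, its error is at least $\exp(-\sigma'n^{\lambda/(1-\lambda)})$ for some $\sigma'>0$ and all $n\ge1$.*

*Thus, in this family, superlinear convergence is compatible with all of Vertgeim's region if and only if $\lambda>1/2$.*

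*Proof.* Part (a) follows from Theorem 5, since $S_n^\alpha\to0$.

For $\alpha\ge0$ we have $1/(1-\alpha)=\lambda/(1-\lambda)$ and

$$(1-\alpha)K_nS_{n+1}^{-\alpha}\le S_{n+1}^{1-\alpha}-S_n^{1-\alpha}\le(1-\alpha)K_nS_n^{-\alpha}.$$

So $S_n$ has order $n^{\lambda/(1-\lambda)}$ in (b). In (c) it has at most this order, by Theorem 5.

In (b), convergence follows from Theorem 2. Let $h<h_{exi}$, so that $r^*<1$. Fix $\gamma\in((r^*)^\lambda,1)$ and put $E_n=\|x_n-x^*\|$. For large $n$ we have $\|G'(x_n)\|\le\gamma$, and (2.9) gives

$$E_{n+1}\le\bigl(\gamma^{K_n}+E_n^\lambda/(1-\gamma)\bigr)E_n.$$

This proves Q-superlinear convergence. We may assume $E_n>0$, and we put $L_n=-\log E_n$. From some index on,

$$L_n>0,\qquad K_n\le\lambda S_n/2,\qquad L_{n+1}-L_n\ge\tfrac12\min(K_n|\log\gamma|,\lambda L_n).$$

Choose $0<\sigma_0\le|\log\gamma|/2$ such that $L_n\ge\sigma_0S_n$ at that index. The inequality then persists by induction, which proves (b).

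For (c), note that $r^*-\Gamma(t)\ge\eta^\lambda(r^*-t)$ on $[\eta,r^*]$. Hence $r^*-t_n\ge\eta^{\lambda(S_n-1)}(r^*-\eta)$. □

**Remark 7.** Each coordinate in Proposition 4 depends, directly or indirectly, on finitely many others. Truncation therefore gives, for every large $n$, a finite system in the maximum norm with the same $\eta<\eta^*$ and $\|x_n-x_{n-1}\|\ge A_*/2$. So the methods of Theorem 5 have no dimension-independent error bound tending to zero.

## 3. Semilocal convergence analysis for method (1.5)

Put $\kappa=(1+\lambda)/(2\lambda)$, so that $\kappa>1$.

**Theorem 8.** *There is $C_1=C_1(\lambda)$ such that, if $n_{j+1}\ge C_1n_j^\kappa$ for all $j$, then under (2.4) method (1.5) is well defined, remains in $U(0,1)$, and satisfies $\|x_n-x^*\|\le8/(\lambda n)$ for $n\ge1$.*

*Proof.* Take $\eta=\eta^*$ and $C_1\ge3$. Let $k=k(n)$ be the number of modified steps among the first $n$ steps. Every Newton step is preceded by a modified one, so $k\ge n/2$.

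For $n\le n_1$ we have $x_n=y_n$. With $T_j=\lfloor16n_j/\lambda\rfloor$, we claim that

$$\|x_n-y_k\|\le\tau_{k+T_j}-\tau_k\qquad(n_j<n\le n_{j+1}). \tag{3.1}$$

Together with (2.8), this gives the theorem. Modified steps preserve (3.1), by (2.7).

Consider the Newton step at $n=n_{j+1}$, and put $e=e_k$ and $\xi=\|x_n-y_k\|$. For $j=0$ we have $\xi=0$. For $j\ge1$ we have $\xi\le T_j\psi(\tau_k)\le8n_je^2/\lambda$ and $e\le4/(\lambda n)$. Hence

$$\frac{\xi^{1+\lambda}}{e^2}\le\Bigl(\frac{8n_j}\lambda\Bigr)^{1+\lambda}\Bigl(\frac4{\lambda n}\Bigr)^{2\lambda},\qquad\frac\xi e\le\frac{32n_j}{\lambda^2n}.$$

Both quantities are at most $\lambda/10$ if $C_1$ is large.

Since $|a'|\le2$ on $[\tau_1,1]$, we get $a(\tau_k+\xi)\ge\frac45a(\tau_k)$. By the Banach lemma, $F'(x_n)$ is invertible and $\|F'(x_n)^{-1}\|\le5/(4a(\tau_k))$. Now

$$x_{n+1}-y_k=-F'(x_n)^{-1}\bigl[F(x_n)+F'(x_n)(y_k-x_n)\bigr],$$

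and the bracket differs from $F(y_k)$ by at most $\xi^{1+\lambda}$. By (2.5),

$$\|x_{n+1}-y_k\|\le\frac{5(\psi(\tau_k)+\xi^{1+\lambda})}{4a(\tau_k)}\le\frac34e.$$

Finally, $k+T_{j+1}\ge8(k+1)/\lambda$, so (2.8) gives $e_{k+T_{j+1}}\le e/4$. This is (3.1) at $n+1$. □

In the rest of this section, $t_i$ denotes the iterates of (1.5) for $G=\Gamma$ with $\eta=\eta^*$.

**Proposition 9.** *There is $M=M(\lambda)$ with the following property. If two consecutive Newton indices $m<n$ satisfy*

$$1-t_n\ge M(1-t_m)^\kappa,$$

*then method (1.5) has a terra incognita. The operator can be chosen to satisfy (2.4) on all of a finite-dimensional space with the maximum norm.*

*Proof.* Put $\varepsilon=1-t_m$, $\varepsilon'=1-t_n$, $a=a(t_m)$ and $d=t_{m+1}-t_m$. By (2.5), $\lambda\varepsilon/2\le d\le\varepsilon/2$. Since $\varepsilon'\le\varepsilon$, we have $\varepsilon^{\kappa-1}\le1/M$. Below, $M$ is large, $o(\cdot)$ refers to $M\to\infty$, and all estimates depend only on $\lambda$. We take $\eta=\eta^*$ until Step 4.

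*Step 1: a slower scalar sequence.* Let $\Delta=(a/c_0)^{1/\lambda}=o(\varepsilon)$. Define $\beta$ by $\beta(0)=0$ and a continuous derivative that equals $a/4$ on $[t_m-\Delta,t_m]$, vanishes outside $[t_m-2\Delta,t_m+\Delta]$, and is linear in between. Then $\beta'$ has Hölder constant at most $c_0/4$, and

$$B=\max\beta=a\Delta/2=O(\varepsilon^{2\kappa})=o(\varepsilon'^2).$$

Put $\tilde\Gamma(t)=\Gamma(t-\beta(t))$, and let $\tilde t_i$ be the iterates of (1.5) for $\tilde\Gamma$.

Newton steps before $m$ start at or below $t_m-\lambda\varepsilon/2$, where $\tilde\Gamma=\Gamma$. The modified steps between them and step $m$ satisfy

$$0\le t_{i+1}-\tilde t_{i+1}\le(1-a)(t_i-\tilde t_i+B).$$

Hence $0\le t_i-\tilde t_i\le\Delta/2$ for $i\le m$. It follows that $\tilde\Gamma(\tilde t_m)-\tilde t_m=(1+o(1))\psi(t_m)$ and $1-\tilde\Gamma'(\tilde t_m)=(\frac54+o(1))a$. Thus

$$\tilde t_{m+1}=t_m+\bigl(\tfrac45+o(1)\bigr)d. \tag{3.2}$$

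For $m<j\le n$ put $s_j=\tilde t_j-B$. By induction, $t_m+\Delta\le s_j\le t_j$ and $\psi(s_j)\ge\psi(t_n)\ge2B$, and for $j<n$,

$$s_{j+1}=s_j+\psi(s_j)-B.$$

So $1/(1-s_j)$ gains at least $\lambda/4$ in each step, whereas $1/\varepsilon'\le2/\varepsilon+n-m-1$ by (2.6). Also, by convexity, $\psi(s_{j+1})-B\le s_{j+1}^\lambda(\psi(s_j)-B)$. These two facts give

$$1-s_n\le\frac{4\varepsilon'}\lambda,\qquad\prod_{j=m+1}^{n-1}s_j^\lambda\ge\frac{\psi(t_n)-B}{2\psi(t_m)}\ge P:=\frac\lambda4\Bigl(\frac{\varepsilon'}\varepsilon\Bigr)^2. \tag{3.3}$$

*Step 2: the operator.* Put $Q=10^4/\lambda^4$, $p=\lfloor1/(Q\varepsilon)\rfloor$ and $L=n-m-1-p$. Take relays $q_1,q_2$ with

$$g_1=d/30,\quad r_1=g_1/p,\qquad g_2=Pg_1/4,\quad r_2=2g_2/p.$$

They satisfy (2.13), because

$$r_i/g_i^{1+\lambda}\le2/(pg_2^\lambda)=O(\varepsilon^{1+\lambda}/\varepsilon'^{2\lambda})=O(M^{-2\lambda}).$$

Define $G$ on the coordinates $u,v_0,\dots,v_L,w$ by

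$$G_u=\Gamma(u),\qquad G_{v_0}=\tilde\Gamma\bigl(v_0+q_1(u-v_0-g_1)\bigr),$$

$$G_{v_i}=\tilde\Gamma(v_{i-1})\quad(1\le i\le L),\qquad G_w=\tilde\Gamma\bigl(w+q_2(v_L-w-g_2)\bigr).$$

If $L\le0$, keep only $u$ and $v_0$. Composing (2.14) with $t-\beta(t)$ gives a derivative with Hölder constant at most $3c_0/4$, so Lemma 3 applies.

*Step 3: the Newton step at $n$ leaves the ball.* Both relays are off at $x_0,\dots,x_m$. So at time $m+1$ we have $u=t_{m+1}$, and all other coordinates equal $\tilde t_{m+1}$. By monotonicity, all coordinates of $x_j$ lie in $[\tilde t_j,t_j]$ for $m<j\le n$.

By (3.2), $u-v_0\ge5g_1$ at time $m+1$. A modified step replaces $u-v_0$ by at least $(1-\varepsilon)(u-v_0-r_1)$. Hence, up to time $\min(n,m+1+p)$,

$$u-v_0\ge5(1-p\varepsilon)g_1-g_1\ge2g_1,$$

and $q_1$ is on. If $L\le0$, this includes time $n$.

If $L\ge1$, the $p$ increments $r_1$ received by $v_0$ are carried to $v_L$ by time $n$. By (3.3), $v_L-\tilde t_n\ge Pg_1=4g_2$ at that time. On the other hand, $v_L=w=\tilde t_j$ at all times $j\le n-p$, so $w-\tilde t_n\le pr_2=2g_2$ at time $n$. Hence $q_2$ is on at time $n$.

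In either case, a coordinate $v\in\{v_0,w\}$ has its relay on at $x_n$, with size $r\ge r_2$. Its row of Newton's equation involves no other coordinate. Put $s=v+r-B\in[s_n,t_n]$. The new value of $v$ is

$$v+\frac{\psi(s)+r-B}{a(s)}\ge s_n+\frac{r_2}{1-s_n}>1+\varepsilon',$$

by (3.3) and $r_2\ge\lambda^2Q\varepsilon'^2/480$.

*Step 4: the iterates do not return.* Let $\rho$ be the largest fixed point of $\tilde\Gamma$. Then $1<\rho=1+O(\sqrt B)<1+\varepsilon'$ and $\tilde\Gamma'(\rho)>1$. Now decrease $\eta$ slightly, keeping $\beta,q_1,q_2$ fixed. By continuity, we still have $v>\rho$ at time $n+1$. We may assume that all later iterates are defined, since otherwise the method has already failed.

The function $\tilde\Gamma$ is convex on $[1,\infty)$. So, while its relay is off, $v_0$ or $w$ cannot leave $[\rho,\infty)$ under either kind of step. We always have $u<1$. Therefore, if $v_0$ ever reaches $[\rho,\infty)$, it stays there.

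Otherwise $v=w$, and $v_0<\rho$ at all times. For $t,t'\le\rho$ we have

$$\tilde\Gamma(t)+\tilde\Gamma'(t)(t'-t)\le\rho.$$

For $t\ge1$ this follows from convexity. For $t\le1$ the left side is at most $\Gamma(t)+\Gamma'(t)(\rho-t)\le\Gamma(1)+\rho-1\le\rho$. By induction, all $v_i$ remain at most $\rho$. So $q_2$ is off after time $n$, and $w$ stays in $[\rho,\infty)$.

In both cases $\|x_i\|\ge\rho>1>\|x^*\|$ for all large $i$. □

**Theorem 10.** *There is $c_1=c_1(\lambda)>0$ such that, if method (1.5) has no terra incognita, then $n_{j+1}\ge c_1n_j^\kappa$ for all $j$. Consequently, as $n\to\infty$, at most*

$$\frac{\log\log n}{\log\kappa}+O(1)$$

*of its first $n$ steps are Newton steps. This count is attained by a method that converges whenever (2.1)–(2.3) hold.*

*Proof.* Put $R_j=1/(1-t_{n_j})$. Proposition 9 gives $R_{j+1}>R_j^\kappa/M$. By (2.5) and (2.6), $R_j\ge\lambda n_j/2$ and $R_{j+1}\le2R_j+n_{j+1}$.

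If $R_j^{\kappa-1}\ge4M$, it follows that

$$n_{j+1}\ge R_j^\kappa/(2M)\ge(\lambda n_j/2)^\kappa/(2M).$$

Otherwise $n_j$ is bounded in terms of $\lambda$, and the inequality holds for small $c_1$.

Taking logarithms and iterating from a sufficiently large index gives $\log n_j\ge\mathrm{const}\cdot\kappa^j$, which is the stated count. By Theorem 8 it is attained by $n_{j+1}=\lceil C_1n_j^\kappa\rceil$. □

**Remark 11.** The constants in the sufficient and the necessary conditions differ, and we have not optimized them. In particular, for $\lambda=1/2$ Theorem 5 forces $\{K_n\}$ to be bounded, but it does not decide the case $K_n\equiv2$ ($n\ge1$). Theorem 5 does not cover nonmonotone $\{K_n\}$. Theorems 5 and 10 do not cover rules that choose $K_n$ or $n_j$ from computed residuals.
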